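# Measurement Error with Its Own Linear Quantile Regression: Identification under Monotone Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hausman, Liu, Luo and Palmer (2021) identify linear quantile regression (QR) with a mismeasured outcome when the error is independent of the covariates. We let the error follow a second, unknown linear QR model, conditionally independent of the true value. We assume a continuous covariate, exponential moments, a smooth error quantile function, and *monotone reliability*: the spread of the true variable relative to that of the error is strictly monotone in the covariate. If the true variable's coefficients are restricted to be bounded, one measurement identifies both models up to exchanging them. The exchange is excluded if the error is unbounded or the direction of monotonicity is known. For unbounded real-analytic coefficients and jointly continuous covariates, identification up to exchange holds when the conditional variance is a quadratic form of rank at least four. It can fail at ranks two and three. An exclusion restriction and an injectivity condition on a second variable can replace boundedness, analyticity and rank. Applied to two variables with conditionally independent errors, these results identify intergenerational mobility parameters when transitory income depends on age.

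## 1 Introduction

Many economic variables are observed once and with error, and the distribution of the error is seldom the same for everyone. In studies of intergenerational mobility, annual income stands in for permanent income. The gap between the two depends on the age at which income is recorded (Haider and Solon, 2006).

Callaway, Li, Murtazashvili and Tsyawo (2021, henceforth CLMT) recover the joint distribution of two mismeasured variables without instruments or repeated measurements. Following Hausman, Liu, Luo and Palmer (2021, henceforth HLLP), they give each true variable a linear QR model. Their argument needs a continuous covariate with a strictly monotone coefficient, for which they propose age. It also needs the errors to be independent of that covariate. Their Remark 3 notes that the argument is lost if independence holds only conditionally on the covariates, and points to repeated measurements instead.

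We ask what happens if the error is modeled in the same way as the true variable:

$$Y=\underbrace{X'\beta(V)}_{\text{true value}}+\underbrace{X'\gamma(W)}_{\text{error}},\tag{1}$$

where $V$ and $W$ are independent ranks. The scale and shape of the error can now change with $X$. Can a sum of two unknown linear QR models be taken apart using one cross-section?

Our main result is that it can, within the class of bounded $\beta$ used by HLLP and CLMT. We replace their monotone coefficient by a monotone ratio of spreads, which is the same condition when the error is classical. We keep their continuous covariate and exponential moments, and we require the error quantile function to have a positive continuous derivative. The only remaining ambiguity is which summand is called the error (Theorem 1).

Boundedness is more than a technical condition in model (1). Without it there are distinct decompositions of the same data, even when the true variable is bounded below. We give two ways to do without it. For analytic coefficients and jointly continuous covariates, it suffices that the quadratic form $\mathrm{Var}(Y\mid X=x)$ have rank at least four, and four cannot be lowered (Theorem 2 and Examples 1 and 2). Alternatively, it suffices that a second variable be unaffected by the continuous covariate and have a different conditional distribution at each value of $V$ (Theorem 3).

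### Related Work

The closest result is Theorem 1 of HLLP. Su (2026) extends it to an endogenous regressor, keeping the error independent of the covariates. Our first step is the standard moment argument for random coefficients (Beran and Hall, 1992).

Gassiat, Le Corff and Lehéricy (2022) identify a bivariate signal observed with independent noise components. They require tails lighter than normal and a dependence condition on the signal. Applied at each covariate value, their theorem allows the errors to depend arbitrarily on $X$, and it gives the conclusion of our Corollary 1 whenever those two conditions hold. It does not apply to a single equation, as Theorems 1 and 2 do. It also excludes normal and exponential tails, which Theorems 2 and 3 admit.

If errors are confined to location–scale families, our problem is, after a linear change of coordinates, the reversibility problem for additive noise models (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). In Theorem 1 neither summand is restricted in this way.

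Lachapelle et al. (2023) identify additive latent variable models when the first and second derivatives of the summands are pointwise linearly independent. Theorem 2 uses the rank of an observable variance instead. Its proof applies two classical tools of web geometry, Bol's rank bound and Lie's converse of Abel's theorem (Pereira and Pirio, 2015). Gyotoku (2026) uses web geometry to study maps that preserve independence. Example 2 is built on such a map, due to Croydon and Sasada (2020).

### Organization of the paper

Section 2 introduces the target parameters. Section 3 gives the assumptions and the main result. Section 4 treats unbounded coefficients, and Section 5 specializes to life-cycle measurement error. Section 6 concludes. Proofs are in the appendices.

## 2 Parameters of Interest

### Notation

The true outcome and treatment are $Y^*$ and $T^*$, and their measurements are $Y$ and $T$. The covariates $X=(1,X_1,\dots,X_{K-1})'$ are observed exactly. Coordinates are numbered from zero, $e_1$ is the unit vector for $X_1$, and $X_{-1}$ omits $X_1$. Primes denote transposes and dots denote derivatives.

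The first targets are the coefficient functions $\beta$ and $\gamma$ in each equation. The second is the joint distribution $F_{Y^*T^*|X}$. Together with the distribution of $X$, it determines all the parameters studied by CLMT. These include conditional quantiles and poverty rates, transition matrices, upward mobility, and the rank-rank correlation.

## 3 Identification

**Assumption 1 (Measurement Error).**

(i) $Y=Y^*+U_Y$ and $T=T^*+U_T$.

(ii) Given $X$, the errors have mean zero, and $U_Y$, $U_T$ and $(Y^*,T^*)$ are mutually independent.

We state the remaining assumptions for the outcome equation. When they are applied to the treatment, a different covariate may play the role of $X_1$.

**Assumption 2 (Covariates).** The distribution of $X_1$ given $X_{-1}$ has no atoms. There is a set $\mathcal X\subset\mathrm{support}(X)$ of probability one that spans $\mathbb R^K$ and has the following property: if $x\in\mathcal X$, then $x+he_1\in\mathcal X$ for all sufficiently small $|h|$.

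**Assumption 3 (Quantile Regression).** $Y^*=X'\beta(V)$ and $U_Y=X'\gamma(W)$, where $V$ and $W$ are independent $U(0,1)$ variables given $X$. Moreover:

(i) $\beta$ is continuous on $(0,1)$, and $x'\beta$ is strictly increasing for $x\in\mathcal X$.

(ii) $\gamma$ is continuously differentiable on $(0,1)$, and $x'\dot\gamma>0$ for $x\in\mathcal X$.

(iii) $\int_0^1\big(e^{\epsilon\|\beta(\tau)\|}+e^{\epsilon\|\gamma(\tau)\|}\big)\,d\tau<\infty$ for some $\epsilon>0$.

Classical error is the case in which only the intercept of $\gamma$ is nonzero. Part (iii) corresponds to the moment condition of HLLP. Part (ii) makes the error density continuous and positive on an interval. HLLP assume a differentiable density but do not need it to be positive.

**Assumption 4 (Monotone Reliability).** For all $v_1<v_2$ and $w_1<w_2$, the ratio

$$\frac{x'\beta(v_2)-x'\beta(v_1)}{x'\gamma(w_2)-x'\gamma(w_1)}$$

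is strictly monotone in $x_1$ near each $x\in\mathcal X$. The direction is the same for all of these ranks and all $x$.

The ratio compares an interquantile range of the true variable with one of the error. Under classical error the denominator does not depend on $x$, and the assumption says that $\beta_1$ is strictly monotone. In general the error may become more dispersed as $X_1$ rises, provided the true variable spreads out proportionally faster.

### 3.1 Identifying the Conditional Quantiles

A *structure* is a pair $(\beta,\gamma)$ that satisfies Assumptions 3 and 4 and has $\int_0^1\gamma=0$. It is *increasing* or *decreasing* according to the direction in Assumption 4. Two structures are *equivalent* if they generate the same distribution of $(Y,X)$.

Write $\bar\beta=\int_0^1\beta$. The *exchange* of $(\beta,\gamma)$ is the pair $(\gamma+\bar\beta,\ \beta-\bar\beta)$. It generates the same data and has the opposite direction.

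Let $B=\beta(V)+\gamma(W)$, so that $Y=X'B$. For fixed $x\in\mathcal X$, define the level and slope

$$S=x'B,\qquad Z=B_1.$$

**Lemma 1.** *Under Assumption 2, equivalent structures give the same distribution of $(S,Z)$ at every $x\in\mathcal X$. If $\mathcal X$ has an interior point in the hyperplane $\{x_0=1\}$, they give the same distribution of $B$.*

With classical error this nearly finishes the argument. The slope $Z=\beta_1(V)$ reveals the rank $V$, so the distribution of $S$ given $Z$ is a shift of the error distribution. In model (1) there need not be any linear combination of the coefficients that is free of error. Identification nevertheless holds.

**Theorem 1.** *Suppose Assumption 2 holds. Let $(\beta,\gamma)$ and $(\tilde\beta,\tilde\gamma)$ be equivalent structures with $\beta$ and $\tilde\beta$ bounded. Then they are equal, or each is the exchange of the other. In particular, they are equal if $\gamma$ is unbounded or if they have the same direction.*

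Both results are proved in Appendix A. The main case of Theorem 1 is an error with full support. The support of $(S,Z)$ is then a curved strip, swept out by sliding the curve traced by the error along the arc traced by the true variable. The edges of the strip reveal the curve, but not the arc or the error density. We show that two candidate arcs must share both endpoints. If they separate and meet again, the ratio of the two error densities must be both nondecreasing and nonincreasing in the slope of the curve. This forces the ratio to be constant, unless the curve is a line, in which case the classical argument applies.

### 3.2 Identifying Parameters of Interest

**Corollary 1.** *Suppose Assumptions 1–4 hold for both equations, and each equation's structure is uniquely identified, for instance by the last sentence of Theorem 1. Then $F_{Y^*T^*|X}$ is identified.*

The proof, in Appendix A, is the deconvolution argument of CLMT applied at each $x$.

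**Remark 1.** Assumption 4 cannot simply be dropped. Let $Y=(X'r)(\xi_1+\xi_2+\eta)$ with $X'r>0$. Take $\xi_1,\xi_2$ uniform on $(-1,1)$ and $\eta$ standard normal, independent of each other and of $X$. Then $\xi_2$ can be assigned to either the true variable or the error.

**Remark 2.** Theorem 1 turns classical measurement error into a refutable restriction. Suppose the true structure has bounded $\beta$ and an unbounded error whose distribution depends on $X$. Then no structure with bounded $\tilde\beta$ and classical error fits the data.

## 4 Identification with Unbounded Coefficients

### 4.1 A Rank Condition

Suppose $\mathcal X$ has an interior point in $\{x_0=1\}$. Then $\Omega=\mathrm{Var}(B)$ is determined by

$$\mathrm{Var}(Y\mid X=x)=x'\Omega x.$$

Its range $E$ is the span of all the vectors $\dot\beta(v)$ and $\dot\gamma(w)$ when both functions are differentiable. This is because $\lambda'\Omega\lambda=0$ exactly when $\lambda'\beta$ and $\lambda'\gamma$ are constant.

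Call a structure *analytic* if $\beta$ and $\gamma$ are real-analytic on $(0,1)$ and $x'\dot\beta>0$ for $x\in\mathcal X$. A summand is *location–scale* if its coefficient function takes values in a straight line.

**Theorem 2.** *Suppose Assumption 2 holds and $\mathcal X$ has an interior point in $\{x_0=1\}$. An analytic structure is identified up to exchange, among analytic structures, under any one of the following conditions:*

*(a) $\mathrm{rank}\,\Omega\ge4$;*

*(b) $\mathrm{rank}\,\Omega=3$ and one of the summands is location–scale;*

*(c) $\mathrm{rank}\,\Omega=3$ and no nonzero homogeneous quartic polynomial on $E$ vanishes at all $\dot\beta(v)$ and $\dot\gamma(w)$.*

The proof is in Appendix B. Conditions (a)–(c) are imposed on the true structure only.

The next two examples show that the number four in (a) is sharp and that Theorem 1 fails without boundedness. In both, $X$ has a positive density on the stated set and the structures are analytic and increasing. We center the error by moving its mean coefficient vector to the true variable, which does not change $Y$.

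**Example 1 (Rank two).** Let $|X_1|<1/3$. Take any analytic $\psi$ with $|\dot\psi|\le1$ and $\psi(u)\ge c|u|$ for some $c>0$, such as $\psi(u)=\sqrt{1+u^2}$. Put $C=\int e^{-\psi}$. For $k\in(1,3)$, let $\xi$ be exponential with rate $k$, and let $\eta$ be independent with density $(1-\dot\psi/k)e^{-\psi}/C$. Set

$$Y^*=(1+kX_1)\xi,\qquad U_Y=\eta+X_1\psi(\eta).$$

The map from $(\xi,\eta)$ to $B=(\xi+\eta,\ k\xi+\psi(\eta))$ is one-to-one, with absolute Jacobian $k-\dot\psi(\eta)$. Hence $B$ has density

$$C^{-1}e^{-z}\,\mathbf 1\{z>\psi(s)\},$$

whatever the value of $k$. The variance of $Y^*$ at $X_1=0$ is $1/k^2$, so it is not identified.

**Example 2 (Rank three).** Let $|X_1|+|X_2|<1$, and take distinct $a,b\ge1$. Let $(\xi,\eta)$ have density proportional to $e^{-a\cosh\xi-b\cosh\eta}$, and set

$$\beta(V)=(a\sinh\xi,\ \xi,\ a\cosh\xi)',\qquad \gamma(W)=(b\sinh\eta,\ -\eta,\ b\cosh\eta)'.$$

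Define

$$(\tilde\xi,\tilde\eta)=(\xi+\delta,\ \eta+\delta),\qquad e^{\delta}=\frac{ae^{\xi}+be^{\eta}}{be^{\xi}+ae^{\eta}}.$$

Since $\delta$ depends only on $\xi-\eta$, this is an area-preserving bijection of the plane. It satisfies $\tilde\xi-\tilde\eta=\xi-\eta$ and

$$be^{\pm\tilde\xi}+ae^{\pm\tilde\eta}=ae^{\pm\xi}+be^{\pm\eta}.$$

Thus $(\tilde\xi,\tilde\eta)$ has the original density with $a$ and $b$ interchanged, and the structure with $a$ and $b$ interchanged produces the same $B$. The two structures differ, since the largest value of $\dot\beta_1/\dot\beta_0$ is $1/a$ in one and $1/b$ in the other. Both are increasing, so neither is the exchange of the other. The map is a logarithmic form of the one that Croydon and Sasada (2020) found for generalized inverse Gaussian laws.

### 4.2 An Exclusion Restriction

In a two-sided problem, the second variable can distinguish the true value from the error.

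**Assumption 5 (Exclusion).** The distribution of $T$ given $(V,X)=(v,x)$ has a version $\Pi(\cdot\mid v,x_{-1})$ that does not depend on $x_1$. For each $x_{-1}$, the map $v\mapsto\Pi(\cdot\mid v,x_{-1})$ is one-to-one.

For mobility, the first part says that the child's age at measurement carries no information on parental income, given the child's rank and the other covariates. The second holds if parental income is strictly stochastically increasing in that rank.

**Theorem 3.** *Within the class of models satisfying Assumptions 1–5, the distribution of $(Y,T,X)$ uniquely identifies the structure $(\beta,\gamma)$ of the outcome equation.*

The proof is in Appendix B. It does not use boundedness, analyticity, a rank condition or knowledge of the direction.

## 5 Intergenerational Income Mobility allowing for Life-Cycle Error

Let $P_c$ and $P_p$ be the permanent incomes of child and parent. Let $X_1$ and $X_2$ be their ages at measurement, centered at reference ages where the loading on permanent income is one. Consider the model of Haider and Solon (2006) with positive loadings that are linear in age:

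$$Y=(1+\lambda_cX_1)P_c+U_Y,\qquad T=(1+\lambda_pX_2)P_p+U_T.$$

Suppose $(P_c,P_p)$ is independent of $X$, and Assumptions 1–3 hold with the first terms as $Y^*$ and $T^*$. In the child's equation,

$$\beta=(1,\lambda_c,0)'Q_{P_c},$$

where $Q_{P_c}$ is the quantile function of $P_c$. Assumption 4 holds if the loading grows proportionally faster with age than every interquantile range of transitory income. For example, it holds if $\lambda_c>0$ and none of these ranges widens. Suppose it holds in both equations.

If permanent incomes are restricted to be bounded and transitory incomes are unbounded, Theorem 1 identifies $\lambda_c$, $\lambda_p$ and the transitory distributions at every age. Corollary 1 then identifies the joint distribution of $(P_c,P_p)$, and hence their transition matrix and rank-rank correlation.

Theorem 3 gives the same conclusion without boundedness under two further restrictions. Each error may depend only on that person's age, and the conditional distribution of each permanent income must be one-to-one in the other. The latter holds for jointly normal permanent incomes with nonzero correlation. Adding the error preserves this injectivity, because its characteristic function has isolated zeros.

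## 6 Conclusion

Under monotone reliability and the regularity conditions above, the QR approach to measurement error does not require an error that is independent of the covariates. With bounded coefficients for the true variable, an unknown linear QR model for the error is identified along with them, up to exchange. With unbounded coefficients some further condition is necessary, and we gave a rank condition and an exclusion restriction.

These are population results, and we make no claim about rates of estimation. We also have not characterized all the failures at ranks two and three.

## Appendix A. Proofs of Results in Section 3

### Proof of Lemma 1

The vector $B$ is independent of $X$, and the law of $x'B$ is weakly continuous in $x$. Equivalent structures therefore give the same law of $x'B$ at every $x\in\mathcal X$.

For each $k$, the polynomial $h\mapsto\mathbb E[(S+hZ)^k]$ is then determined near zero. Its coefficients give all mixed moments of $(S,Z)$ of order $k$. By Assumption 3(iii), the moments determine the law.

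Under the interior condition, the homogeneous polynomial $x\mapsto\mathbb E[(x'B)^k]$ is determined on an open cone. The same argument gives the law of $B$. ∎

### Preliminaries

Fix $x\in\mathcal X$. Put $\xi=x'\beta(V)$ and $\eta=x'\gamma(W)$, whose ranges are open intervals $I$ and $J$. The distribution function $F$ of $\xi$ is continuous, and strictly increasing on $I$. The density $g$ of $\eta$ is continuous and positive on $J$.

Define $\phi$ and $\psi$ by $\beta_1=\phi(x'\beta)$ and $\gamma_1=\psi(x'\gamma)$. Then $\psi\in C^1(J)$ and

$$(S,Z)=\Lambda(\xi,\eta),\qquad \Lambda(y,u)=\big(y+u,\ \phi(y)+\psi(u)\big).$$

Because $x\pm he_1\in\mathcal X$ for some $h>0$, both $\phi$ and $\psi$ are Lipschitz with constant $1/h$. We extend them to the closures $\bar I$ and $\bar J$.

Moving from $x$ to $x+he_1$ multiplies the ratio in Assumption 4 by $(1+h\sigma_\phi)/(1+h\sigma_\psi)$, where $\sigma_\phi$ and $\sigma_\psi$ are the slopes of the corresponding chords. For an increasing structure, therefore,

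$$\text{every chord of }\phi\text{ has strictly larger slope than every chord of }\psi.\tag{A1}$$

The inequality is reversed for a decreasing structure. It remains strict for chords that reach an endpoint, since their slopes are weighted averages of an interior chord slope and limits of such slopes. Consequently,

$$\zeta_s(y)=\phi(y)+\psi(s-y)$$

is strictly monotone in $y$, in the direction of the structure, and $\Lambda$ is one-to-one.

Objects belonging to a second structure carry tildes. We write $\sim$ for equality in law up to a shift.

**Lemma 2.** *(a) Consider two equivalent structures. If $\tilde\eta\sim\eta$ at every $x\in\mathcal X$, they are equal. If $\tilde\eta\sim\xi$ at every $x\in\mathcal X$, each is the exchange of the other.*

*(b) If $\psi$ is affine with slope $c$, then $\eta-\mathbb E\eta=S-\mathbb E[S\mid Z-cS]$. The same holds with $(\phi,\xi)$ in place of $(\psi,\eta)$.*

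*Proof.* (a) The mean-zero condition fixes the shift. Dividing moment generating functions then gives the law of $\tilde\xi$. These two laws determine the quantile functions $x'\tilde\gamma$ and $x'\tilde\beta$, and $\mathcal X$ spans $\mathbb R^K$.

(b) By (A1) or its reverse, $Z-cS$ is a strictly monotone function of $\xi$. Hence $\mathbb E[S\mid Z-cS]=\xi+\mathbb E\eta$. The other case is symmetric. ∎

In verifying the hypotheses of part (a), we may translate the two graphs of a structure by opposite vectors. We may also translate both structures together, or change the sign of $Z$ or of $(S,Z)$ in both.

### Proof of Theorem 1

Fix $x$. By Lemma 2(a), it suffices to show that $\tilde\eta\sim\eta$ if the directions agree, and $\tilde\eta\sim\xi$ if they differ.

In both cases below, $\Lambda$ is proper on $\bar I\times\bar J$, so the support of $(S,Z)$ is $\Lambda(\bar I\times\bar J)$. By Lemma 1 the two structures have the same support.

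**Case 1: $S$ is bounded on one side.**

After a sign change, $S$ is bounded below. The support has a unique leftmost point, which is the sum of the left endpoints of the two graphs. Translate so that all four graphs start at the origin.

In the first structure, let $\phi_+$ denote whichever of $\phi,\psi$ has the larger slopes, and $\phi_-$ the other. Let their domains have lengths $\ell_+,\ell_-\in(0,\infty]$. The top of the support above $s$ has height

$$\phi_+(s)\ \text{ for }s\le\ell_+,\qquad \phi_+(\ell_+)+\phi_-(s-\ell_+)\ \text{ for }s>\ell_+.$$

The bottom is given by the same formulas with the subscripts interchanged. Thus $\phi_\pm=\tilde\phi_\pm$ on their common domains.

If $\ell_+<\tilde\ell_+$, then for small $h>0$,

$$\tilde\phi_+(\ell_++h)-\tilde\phi_+(\ell_+)=\phi_-(h)=\tilde\phi_-(h)-\tilde\phi_-(0).$$

This contradicts the strict ordering of chords. By symmetry, $\ell_+=\tilde\ell_+$ and $\ell_-=\tilde\ell_-$.

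The two structures therefore use the same pair of graphs. Since $\Lambda$ is one-to-one, they put the same law on each graph. The error occupies the same graph in both structures exactly when the directions agree. This proves the claim in Case 1.

**Case 2: $S$ is unbounded on both sides.**

Since $\beta$ and $\tilde\beta$ are bounded, $J=\tilde J=\mathbb R$. After changing the sign of $Z$ if necessary, the first structure is increasing.

Translate so that $\bar I=[0,\ell]$ and $\phi(0)=0$. Likewise arrange that $\tilde I$ has endpoints $0$ and $\tilde\ell$ and that $\tilde\phi(0)=0$. Here we take $\tilde\ell>0$ if the second structure is increasing and $\tilde\ell<0$ if it is decreasing. Comparing the bottom and the top of the support gives

$$\tilde\psi=\psi,\qquad \phi(\ell)+\psi(s-\ell)=\tilde\phi(\tilde\ell)+\psi(s-\tilde\ell)\quad\text{for all }s.\tag{A2}$$

*Step 1: a formula for the ratio of error densities.*

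By (A2), $\zeta_s$ and $\tilde\zeta_s$ have the same range. So $\kappa_s=\tilde\zeta_s^{-1}\circ\zeta_s$ is a monotone homeomorphism with $\kappa_s(0)=0$ and $\kappa_s(\ell)=\tilde\ell$. The value $\kappa=\kappa_s(y)$ is the unique solution of

$$\tilde\phi(\kappa)-\phi(y)=\int_y^{\kappa}\dot\psi(s-t)\,dt.\tag{A3}$$

For each $z$, the measure $\mathrm P(S\in\cdot\,,\ Z\le z)$ has density

$$H(s,z)=\int\mathbf 1\{\zeta_s(t)\le z\}\,g(s-t)\,dF(t).$$

This is continuous in $s$ by dominated convergence, because $F$ has compact support and no atoms, and $\zeta_s(t)=z$ for at most one $t$. Hence $H=\tilde H$ everywhere. Taking differences in $z$ gives, for all $s$ and all $e,y\in[0,\ell]$,

$$\left|\int_e^y g(s-t)\,dF(t)\right|=\left|\int_{\kappa_s(e)}^{\kappa_s(y)}\tilde g(s-t)\,d\tilde F(t)\right|.$$

Since $g$ and $\tilde g$ are continuous and positive, letting $y\to e$ yields

$$\frac{g(s-e)}{\tilde g(s-\kappa_s(e))}=\lim_{y\to e}\left|\frac{\tilde F(\kappa_s(y))-\tilde F(\kappa_s(e))}{F(y)-F(e)}\right|.\tag{A4}$$

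*Step 2: the two arcs share both endpoints.*

Suppose $p=\tilde\ell-\ell\ne0$. By (A2), $\dot\psi$ has period $p$, so (A3) gives $\kappa_{s+p}=\kappa_s$. The right side of (A4) is then $p$-periodic in $s$. Taking $e=0$ and $e=\ell$ shows that

$$\frac{g(u)}{\tilde g(u)}\quad\text{and}\quad\frac{g(u+p)}{\tilde g(u)}$$

are both $p$-periodic. So is $r(u)=g(u+p)/g(u)$. For every $u$,

$$\sum_{n\in\mathbb Z}g(u+np)=g(u)\sum_{n\in\mathbb Z}r(u)^n=\infty.$$

Integrating over one period contradicts $\int g=1$.

Hence $\tilde\ell=\ell$. The directions therefore agree, and (A2) gives $\tilde\phi(\ell)=\phi(\ell)$.

*Step 3: the error laws agree.*

If $\psi$ is affine, Lemma 2(b) gives $\tilde\eta\sim\eta$. If $\tilde\phi=\phi$, the injectivity of $\Lambda=\tilde\Lambda$ gives the same conclusion. Assume neither holds.

After interchanging the structures if necessary, Step 2 provides an interval $(a,b)$ on which $\tilde\phi<\phi$, with equality at $a$ and $b$. For every $s$,

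$$\kappa_s(a)=a,\qquad\kappa_s(b)=b,\qquad y<\kappa_s(y)<b\quad\text{for }y\in(a,b).$$

Take any $u_1,u_2$ with $\dot\psi(u_1)<\dot\psi(u_2)$. Let $e\in\{a,b\}$ and $s_i=u_i+e$. For $y\in(a,b)$ close to $e$, the point $\kappa=\kappa_{s_1}(y)$ is also close to $e$. By (A3) and the continuity of $\dot\psi$,

$$\tilde\zeta_{s_2}(\kappa)-\zeta_{s_2}(y)=\int_y^\kappa\big[\dot\psi(s_1-t)-\dot\psi(s_2-t)\big]\,dt<0.$$

Since $\tilde\zeta_{s_2}$ is increasing, it follows that $\kappa_{s_2}(y)>\kappa_{s_1}(y)$.

Put $\rho=g/\tilde g$. At $s=s_i$, the left side of (A4) equals $\rho(u_i)$ for either choice of $e$.

- For $e=a$, the point $\kappa_{s_2}(y)$ is farther from $e$ than $\kappa_{s_1}(y)$ is. So (A4) gives $\rho(u_2)\ge\rho(u_1)$.
- For $e=b$, it is closer to $e$. So (A4) gives $\rho(u_2)\le\rho(u_1)$.

Thus $\rho(u_1)=\rho(u_2)$ whenever $\dot\psi(u_1)\ne\dot\psi(u_2)$. Because $\dot\psi$ is not constant, two points with equal slopes can each be compared with a third point whose slope differs. Therefore $\rho$ is constant. Both densities integrate to one, so $g=\tilde g$. This completes Case 2.

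Finally, an exchange reverses the direction and has $\tilde\beta=\gamma+\bar\beta$. It is therefore excluded if the directions agree or if $\gamma$ is unbounded. ∎

### Proof of Corollary 1

By Assumption 1,

$$\mathbb E[e^{i(t_1Y+t_2T)}\mid X]=\mathbb E[e^{i(t_1Y^*+t_2T^*)}\mid X]\ \mathbb E[e^{it_1U_Y}\mid X]\ \mathbb E[e^{it_2U_T}\mid X].$$

The last two factors are identified. They are real-analytic by Assumption 3(iii) and equal one at the origin, so their zeros are isolated. The first factor on the right is thus identified on a dense set, and everywhere by continuity. ∎

## Appendix B. Proofs of Results in Section 4

### Proof of Theorem 2

Part (c) uses the following case of the converse of Abel's theorem (Griffiths, 1976; Pereira and Pirio, 2015, Chapter 4).

**Lie's theorem.** *Let four analytic arcs in the plane cross a line $L_0$ transversally at distinct points, and let $y_i$ be an analytic local coordinate on the $i$th arc. For a line $L$ near $L_0$, let $y_i(L)$ be the coordinate of its intersection with that arc. If $y_1(L)+y_2(L)-y_3(L)-y_4(L)$ is constant, then the arcs lie on an algebraic curve of degree four.*

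Take two equivalent analytic structures. The exchange of an analytic structure is again an analytic structure, and conditions (a)–(c) are unaffected by exchange. We may therefore take both structures to be increasing. By Lemma 2(a), it suffices to prove $\tilde\eta\sim\eta$ at each $x$.

Fix $x$. Reparametrize the four coefficient paths by their inner products with $x$:

$$\beta=a_1(x'\beta),\quad\gamma=a_2(x'\gamma),\quad\tilde\beta=a_3(x'\tilde\beta),\quad\tilde\gamma=a_4(x'\tilde\gamma).$$

The $a_i$ are analytic and satisfy $x'\dot a_i=1$. Let $p_i=e_1'\dot a_i$, so that $p_1=\dot\phi$ and $p_2=\dot\psi$.

By (A1) and analyticity, $p_1(y)>p_2(u)$ on an open subset of $I\times J$ of full measure. There, $\Lambda$ is an analytic diffeomorphism onto an open set of probability one. The same holds for $\tilde\Lambda$, so some disc $N$ lies in both images.

On $N$ write $\Lambda^{-1}=(y_1,y_2)$ and $\tilde\Lambda^{-1}=(y_3,y_4)$. By Lemma 1, $\mathbb E[B\mid S,Z]$ is the same in both structures. Hence, on $N$,

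$$a_1(y_1)+a_2(y_2)=a_3(y_3)+a_4(y_4).\tag{B1}$$

Regard $p_i=p_i(y_i)$ as a function on $N$, and let $i^*$ be the other index in the same structure as $i$. Inverting the Jacobians gives

$$dy_i=\frac{dz-p_{i^*}\,ds}{p_i-p_{i^*}}.\tag{B2}$$

*Step 1: if $p_i\equiv p_j$ on $N$ for some $i\le2<j$, then $\tilde\eta\sim\eta$.*

If the common function is not constant, differentiating it shows that $dy_i$ and $dy_j$ are proportional on an open set. If it is constant, analyticity makes the two planar graphs straight lines of the same slope. Lemma 2(b) then shows that $y_i-y_j$ is constant on $N$. In either case, (B2) and analyticity give $p_{i^*}\equiv p_{j^*}$.

Since $p_1>p_2$ and $p_3>p_4$, we must have $p_1\equiv p_3$ and $p_2\equiv p_4$. By (B2), $dy_1=dy_3$ and $dy_2=dy_4$. After translating the graphs of the second structure by opposite vectors, $\tilde\phi=\phi$ and $\tilde\psi=\psi$ on some intervals. By analyticity these identities hold throughout $I\cap\tilde I$ and $J\cap\tilde J$.

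Suppose $m=\sup I<\sup\tilde I$. If $s-m\in J\cap\tilde J$, every point of $\Lambda(I\times J)$ above $s$ has height at most

$$\lim_{y\uparrow m}\zeta_s(y)=\tilde\zeta_s(m).$$

The set $\{(s,z):s-m\in J\cap\tilde J,\ z>\tilde\zeta_s(m)\}$ then has probability zero in the first structure and positive probability in the second. This is a contradiction.

The same argument applies to the other endpoints. So $I=\tilde I$, $J=\tilde J$ and $\Lambda=\tilde\Lambda$, and injectivity gives $\tilde\eta\sim\eta$.

It remains to show that conditions (a)–(c) all fail when Step 1 does not apply. In that case we can shrink $N$ so that the four slopes are distinct. By (B2), the forms $dy_i$ are then pairwise linearly independent.

*Step 2: at each point of $N$ and for each $i$, the vectors $\dot a_1,\dot a_2,\ddot a_i$ span $E$.*

This is the argument behind Bol's bound. All three vectors lie in $E$, since $\Omega$ is common to both structures. Let $\lambda$ be orthogonal to them at the chosen point.

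Differentiating (B1) shows that $\dot a_3$ and $\dot a_4$ lie in the span of $\dot a_1$ and $\dot a_2$. So all four functions $\lambda'a_j$ have zero first derivative at that point.

Suppose they are not all constant. Let $n\ge2$ be the lowest order at which one of them has a nonzero derivative there. The Taylor term of degree $n$ in (B1) gives

$$\sum_{j=1}^4c_j\,(dy_j)^n=0,$$

where the $c_j$ are not all zero, and $c_i=0$ if $n=2$. But the $n$th powers of at most $n+1$ pairwise independent linear forms in two variables are linearly independent, by the Vandermonde determinant. This is a contradiction both for $n=2$ and for $n\ge3$.

So every $\lambda'a_j$ is constant, and $\lambda\perp E$. This proves the claim.

It follows that $\mathrm{rank}\,\Omega\le3$, so (a) fails. If the rank is three, each $\ddot a_i$ lies outside the span of $\dot a_1$ and $\dot a_2$. No path is then a straight line, so (b) fails.

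*Step 3: condition (c) fails.*

Let the rank be three. The four arcs $y\mapsto\dot a_i(y)$ lie in the affine plane $\{b\in E:x'b=1\}$. At each point of $N$, the four points $\dot a_i(y_i)$ are distinct. They lie on the line $L$ that the span of $\dot a_1$ and $\dot a_2$ cuts out of this plane.

By Step 2, each arc crosses $L$ transversally. In particular, $(y_1,y_2)$ are local coordinates on the space of lines. Since $y_1+y_2=y_3+y_4$, Lie's theorem gives a nonzero polynomial of degree at most four that vanishes on the four arcs near these points. Taking its real or imaginary part, we may assume it is real.

Homogenize this polynomial to degree four. By analyticity, the resulting form on $E$ vanishes at all $\dot\beta(v)$ and $\dot\gamma(w)$. So (c) fails. ∎

### Proof of Theorem 3

Take two models with the same distribution of $(Y,T,X)$. Their conditional laws of $(Y,T)$ agree on a set of covariate values of probability one. Since $X_1$ has no conditional atoms, for almost every $x$ this set contains $x+he_1$ for infinitely many $h$. Fix such an $x\in\mathcal X$.

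By Assumptions 1 and 5, the conditional law of $(V,W,T)$ is the same at all these covariate values, and $W$ is independent of $(V,T)$ under it. For every $k$ and $t$, the polynomial

$$h\mapsto\mathbb E\big[(S+hZ)^k\,\mathbf 1\{T\le t\}\big]$$

is therefore the same in both models. As in Lemma 1, the two models give the same law of $(S,Z,T)$.

Because $\Lambda$ is one-to-one, conditioning on $(S,Z)$ is the same as conditioning on $(V,W)$. The conditional law of $T$ given $(S,Z)$ is thus the random measure

$$M=\Pi(\cdot\mid V,x_{-1}).$$

A one-to-one Borel map between standard Borel spaces has a Borel inverse on its image. So $M$ generates the same $\sigma$-field as $V$, and

$$x'\beta(V)=\mathbb E[S\mid M],\qquad x'\gamma(W)=S-\mathbb E[S\mid M].$$

The laws of both right-hand sides are determined by the law of $(S,Z,T)$. The quantile functions $x'\beta$ and $x'\gamma$ therefore agree across the two models for almost every $x$. Such values of $x$ are dense in the support of $X$ and so span $\mathbb R^K$. ∎
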